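\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage[a4paper, total={6in, 9in}]{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\linspan}{span}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{The Sharp Width Threshold for Identification of\\ Shallow Neural Networks from a Bounded Number of Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
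\maketitle

\begin{abstract}
Fornasier, Vyb\'\i ral and Daubechies showed that the weights of a network $f(x)=\sum_{i=1}^m g_i(\ip{a_i}{x})$ on $\R^d$, with $m\le d$ neurons and unknown $C^3$ profiles, can be recovered to any accuracy $\epsilon$ from a number of exact samples that does not depend on $\epsilon$. We determine how far this property extends. For generic weights and non-polynomial profiles of H\"older smoothness $s>1$, it holds if and only if
$m\le\binom{d+r-1}{r}-d+1$,
where $r=\lceil s\rceil-1$ for deterministic algorithms and $r=\lfloor s\rfloor$ for randomized ones. For bounded third derivatives the two thresholds are $\binom d2+1$ and $\binom{d+2}{3}-d+1$. Above the threshold, every algorithm with a fixed number of adaptive rounds needs a power of $1/\epsilon$ samples, and the fully adaptive sample complexity has exact order $\log\log(1/\epsilon)$. For $m\ge\binom{d+r-1}{r}$, the optimal deterministic error with $n$ samples in $k$ rounds is $n^{-\Theta(s^k)}$. The lower bounds apply to arbitrary sampling methods. They rest on a construction that moves the weights and keeps all observed values unchanged, at a cost that is independent of how tightly the sampling points cluster.
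\end{abstract}

{\bf AMS subject classification (MSC 2020):} 65D15, 65Y20, 41A63, 68T07

\tableofcontents

\section{Introduction and main results}

\subsection{Introduction}

A trained neural network is often accessible only through its values, and one would like to know how many of them are needed to read off its weights. We study this question for shallow networks with unknown activation functions, that is, for sums of ridge functions
\begin{equation}\label{eq:net}
f_{a,g}(x)=\sum_{i=1}^m g_i(\ip{a_i}{x}),\qquad x\in B_1^d .
\end{equation}
If the profiles $g_i$ have finite smoothness, approximating $f_{a,g}$ within $\epsilon$ takes a power of $1/\epsilon$ samples. The weights can be much cheaper. Fornasier, Vyb\'\i ral and Daubechies \cite[Theorem 1.1]{FVD} recover $m\le d$ linearly independent weights of a well-conditioned network with $C^3$ profiles from finite differences. The accuracy determines the step of these differences, but not their number. Thus a \emph{bounded} number of exact samples separates the weights from the infinitely many unknowns in the profiles, to any precision.

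In this paper we find all widths $m$ and orders of smoothness $s$ for which some algorithm achieves this on generic networks, and we quantify the cost of precision in the remaining cases.

Throughout, $d,m\ge2$. We write $|x|$ for the Euclidean norm and $B^d_\rho$ for the closed ball of radius $\rho$ about the origin. Weights are tuples $a\in\mathbb S:=(\mathbb S^{d-1})^m$, and $|a-b|:=\max_i|a_i-b_i|$. The minimum of $|a-b|$ over all permutations and sign changes of the $b_i$ is denoted by $\dist(a,b)$. Positive constants $c,C$ may change from line to line. They may depend on $d,m,s$ and the class of networks, but never on the accuracy, the sampling points, or the numbers of samples and rounds.

\subsection{Ridge functions and spans of rank-one tensors}

The $r$-th derivatives of \eqref{eq:net} lie in the span of the tensors $a_i^{\otimes r}$. We identify this span with the space of forms
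\[
\A_r(a)=\linspan\{\ip{a_i}{\cdot}^r:i=1,\dots,m\},
\]
and we set
\[
D_r=\binom{d+r-1}{r},\qquad m_r=D_r-d+1 .
\]
Here $D_r$ is the dimension of the space of all forms of degree $r$.

Identification by differentiation goes back to Buhmann and Pinkus \cite{BP}, who use derivatives of an order that grows with $m$. For one neuron a gradient suffices \cite{FSV,MUV}. The method of \cite{FVD} approximates $\A_2(a)$ and searches it for rank-one matrices. Kileel and Pereira \cite[Proposition 3.2]{KP} deduced from the trisecant lemma that, for generic weights and $m\le m_r-1$, the only rank-one elements of $\A_r(a)$ are the multiples of its generators. Fornasier, Klock, Mondelli and Rauchensteiner \cite{FKMR} carried the Hessian method to random weights with $m\log^2m=O(d^2)$ and a known activation with unknown shifts. Their sample count for the weights is still independent of $\epsilon$. They also point out that $\A_2(a)$ becomes uninformative at $m\approx d^2/2$.

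This last obstruction concerns one family of methods. Wider networks remain identifiable from their values. Liu \cite{Liu} recovers separated weights at any width from a number of noisy queries that is polynomial in $d$, $m$ and $1/\epsilon$. For a known analytic activation, a bounded number of samples determines the realized function at any width \cite{So,GT}. The lower bounds known to us concern the approximation of $f$ itself, either for one ridge function \cite{MUV,DM} or in the presence of noise \cite{KB}. They do not exclude that a bounded number of well-placed exact samples gives the weights of \eqref{eq:net} to any precision, whatever the width.

Samples do carry information that is not in $\A_r(a)$. For example, the alternating sum of $f_{a,g}$ over the vertices of a parallelotope vanishes if the $i$-th edge is orthogonal to $a_i$ for each $i$. Such configurations are the classical obstructions to interpolation by ridge functions, see Braess and Pinkus \cite{BrP}. The idea of our lower bounds is that all information beyond $\A_r(a)$ requires pairs of points whose difference is nearly orthogonal to a weight. An algorithm can place such pairs only as accurately as it already knows the weights.

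\subsection{Outline of the approach}

\begin{itemize}
\item[1.] ({\bf Generic weights}) For $m\le m_r$, the space $\A_r(a)$ determines $a$ locally. For $m>m_r$, all weights can be moved along curves on which $\A_r(a)$ is constant (Section \ref{sec:generic}).
\item[2.] ({\bf Upper bounds}) For $m\le m_r$ we follow the subspace approach of \cite{FVD,KP}. If $s$ is an integer, a step of random order of magnitude gains one derivative. At any width, parallelotopes improve an accuracy $\rho$ to $C\rho^s$ with a bounded number of samples (Section \ref{sec:upper}).
\item[3.] ({\bf Interpolation}) We record Taylor polynomials by their increments along a minimal spanning tree of the sampling points. This gives interpolation estimates that depend on angles but not on distances (Section \ref{sec:interp}).
\item[4.] ({\bf Lower bounds}) Against a deterministic algorithm, we move the weights after each round and absorb the change in the profiles. Against a randomized one, we draw Gaussian profiles and bound the posterior density of the weights round by round (Section \ref{sec:lower}).
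\end{itemize}

\subsection{Main result of the paper}

For $s>1$ and $r=\lceil s\rceil-1$, let
\[
\|g\|_{(s)}=\sum_{l=0}^r|g^{(l)}(0)|+\sup_{u\ne v}\frac{|g^{(r)}(u)-g^{(r)}(v)|}{|u-v|^{s-r}} .
\]
Polynomial profiles need not determine the weights, so we exclude them quantitatively. Let $\mathcal G$ consist of all $g:[-1,1]\to\R$ with
\begin{equation}\label{eq:class}
\|g\|_{(s)}\le L,\qquad \inf_{\deg p\le 3m+\lceil s\rceil}\|g-p\|_{L_\infty(-1/2,1/2)}\ge\alpha .
\end{equation}
We assume that $L,\alpha>0$ are such that some $g^0\in C^\infty(\R)$ satisfies both inequalities strictly. For instance, $g^0=\tanh$ does so if $L$ is large and $\alpha$ is small.

Lemma \ref{lem:generic} defines open sets $\Omega_r\subset\mathbb S$ of full measure. We fix any compact set $K\subset\Omega_{\lceil s\rceil-1}\cap\Omega_{\lfloor s\rfloor}$ with non-empty interior, and we consider the class
\[
\F=\{f_{a,g}:a\in K,\ g_1,\dots,g_m\in\mathcal G\}.
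\]
Without changing $\F$, we take $K$ invariant under permutations and sign changes.

An algorithm with $n$ samples and $k$ rounds evaluates $f$ exactly at no more than $n$ points of $B_1^d$, in $k$ batches, and returns some $\hat a\in\mathbb S$. Each batch may depend on all earlier answers. A randomized algorithm may also use a random seed. The rules are arbitrary Borel maps. Let $e^{\rm det}(n,k)$ be the infimum of all $\epsilon$ for which a deterministic algorithm achieves $\dist(\hat a,a)\le\epsilon$ for every $f_{a,g}\in\F$. Define $e^{\rm ran}(n,k)$ in the same way for randomized algorithms, with success probability at least $2/3$ for every $f_{a,g}\in\F$.

\begin{thm}\label{thm:main}
Let either $e=e^{\rm det}$ and $r=\lceil s\rceil-1$, or $e=e^{\rm ran}$ and $r=\lfloor s\rfloor$. There are constants $c>0$ and $C>1$ such that the following holds for all $n\ge2$ and $k\ge1$.
\begin{enumerate}
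\item[(i)] If $m\le m_r$, then $e(n,1)=0$ for $n\ge C$.
\item[(ii)] If $m>m_r$, then $e(n,k)\ge n^{-C^k}$.
\item[(iii)] If $m\ge D_r$, then in the deterministic case $e(n,k)\ge n^{-Cs^k}$.
\item[(iv)] For every $m$, we have $e(n,k)\le n^{-cs^k}$ for $n\ge Ck$.
\end{enumerate}
\end{thm}

Taking $k=n$ in (ii), and $n$ proportional to $k$ in (iv), gives the following dichotomy.

\begin{cor}
If $m\le m_r$, a bounded number of non-adaptive samples gives any accuracy $\epsilon$. If $m>m_r$, the optimal number of samples is of exact order $\log\log(1/\epsilon)$ as $\epsilon\to0$, and $k$ rounds require at least $\epsilon^{-1/C^k}$ samples.
\end{cor}

For $s=3$, the smoothness assumed in \cite{FVD}, the restriction $m\le d$ can therefore be relaxed exactly to
\[
m\le\binom d2+1\quad\text{(deterministic)},\qquad m\le\binom{d+2}{3}-d+1\quad\text{(randomized)}.
\]
So the barrier near $d^2/2$ noticed in \cite{FKMR} binds every deterministic algorithm with a bounded sample count, while randomization moves it to about $d^3/6$. In the range $2\le m\le d$ of \cite{FVD}, the theorem identifies the minimal smoothness, because $m_1=1$ and $m_2\ge d$. A bounded sample count is possible there precisely for $s>2$ deterministically, and for $s\ge2$ with randomization. Finally, by (iii) and (iv), deterministic algorithms with polylogarithmically many samples need $(1+o(1))\log_s\log(1/\epsilon)$ rounds when $m\ge D_r$, and this many suffice.

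The lower bounds are local: their proofs use only an arbitrarily small neighborhood of one smooth network with generic weights. The upper bounds serve to show sharpness. Unlike those of \cite{FVD}, they come with no claim on running time or on the dependence of the constants on $d$ and $m$. We do not determine the best base $C$ in (ii) for randomized algorithms, nor for the $d-2$ widths with $m_r<m<D_r$.

\section{Generic weights}\label{sec:generic}

The threshold comes from a dimension count, as in \cite{KP}. Above it we need a further fact: no weight is confined to a hyperplane as it moves.

\begin{lem}\label{lem:generic}
Let $r\ge1$. There is an open set $\Omega_r\subset\mathbb S$ of full measure, invariant under permutations and sign changes, such that every $a\in\Omega_r$ has pairwise non-parallel weights and the following properties.
\begin{enumerate}
\item[(i)] If $m\le m_r$, then every unit vector $w$ with $|w-a_i|\le c$ satisfies
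\[
\dist\bigl(\ip{w}{\cdot}^r,\A_r(a)\bigr)\ge c|w-a_i| .
\]
Here forms carry a fixed Euclidean norm, and $c$ is uniform on compact subsets of $\Omega_r$.
\item[(ii)] If $m>m_r$, every neighborhood of $a$ contains a real analytic curve $a(t)$, $0\le t\le1$, with $\A_r(a(t))=\A_r(a)$. For some $q\ge1$, this curve satisfies
\begin{equation}\label{eq:sublevel}
\operatorname{meas}\{t:|\ip{a_i(t)}{v}|\le\theta\}\le C\theta^{1/q}
\end{equation}
for all $i$, all $\theta>0$ and all unit vectors $v\in A:=\linspan\{a_1,\dots,a_m\}$.
\end{enumerate}
\end{lem}

\begin{proof}
The space $\mathcal T_i=\{\ip{a_i}{\cdot}^{r-1}\ip{v}{\cdot}:v\in\R^d\}$ has dimension $d$ and contains $\ip{a_i}{\cdot}^r$. Powers of linear forms span all forms of degree $r$, so any proper subspace can be enlarged by adding such a power. Hence the maximal ranks
\begin{equation}\label{eq:ranks}
\dim\A_r(a)=\min(m,D_r),\qquad \dim(\A_r(a)+\mathcal T_i)=\min(m+d-1,D_r)
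\end{equation}
are attained, and they hold outside a proper algebraic set.

If $r\ge2$ and $m_r<m<D_r$, we also require the complex cone
\[
Z_{\mathbb C}=\{w\in\mathbb C^d:\ip{w}{\cdot}^r\in\A_r(a)\otimes\mathbb C\}
\]
to be irreducible. It corresponds to a linear section of the Veronese variety, which has dimension $d-1$, by a subspace of codimension $D_r-m\le d-2$. By Theorem \ref{thm:bertini}, the subspaces in a non-empty Zariski open set give irreducible sections and are spanned by $m$ points of that variety. The tuples that span one of these subspaces therefore form a non-empty Zariski open subset of $(\mathbb C^d)^m$. All our conditions are invariant under rescaling the $a_i$. Together with non-parallelism, they define $\Omega_r$.

(i) Let $v$ be the component of $w$ orthogonal to $a_i$. Modulo $\A_r(a)$ we have
\[
\ip{w}{\cdot}^r=r\ip{a_i}{\cdot}^{r-1}\ip{v}{\cdot}+O(|v|^2).
\]
By \eqref{eq:ranks}, the first term defines an injective linear map from $a_i^\perp$ to the quotient space. It depends continuously on $a$, and the claim follows.

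(ii) Let $Z=Z_{\mathbb C}\cap\mathbb S^{d-1}$. Forms in $\A_r(a)$ are constant along $A^\perp$, so $Z\subset A$. We claim that $Z$ is an analytic manifold near $a_i$, and that every neighborhood of $a_i$ in $Z$ spans $A$.

If $r=1$ or $m\ge D_r$, then $Z$ is the unit sphere of $A$ and the claim is clear. Otherwise $Z_{\mathbb C}$ is defined by $D_r-m$ real homogeneous equations, whose differentials at $a_i$ are independent by \eqref{eq:ranks}. Near $a_i$, the set $Z$ is then a manifold of dimension $m-m_r\ge1$, and $Z_{\mathbb C}$ is the complexification of the cone over it. A linear form that vanishes on $Z$ near $a_i$ thus vanishes on an open piece of $Z_{\mathbb C}$. By irreducibility it vanishes on all of $Z_{\mathbb C}$, and in particular at $a_1,\dots,a_m$. This proves the claim.

Parametrize a small neighborhood of $a_i$ in $Z$ analytically by an open ball. Choose a continuous path in this ball whose image in $Z$ contains a basis of $A$, and approximate it by a polynomial path. This gives an analytic curve $a_i(t)$ in $Z$ that spans $A$. We have $\A_r(a(t))\subset\A_r(a)$, with equality by lower semicontinuity of the rank.

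For a unit vector $v\in A$, the analytic function $\ip{a_i(\cdot)}{v}$ is not identically zero. So at each $t$ one of its derivatives is non-zero. By compactness, the pairs $(t,v)$ are covered by finitely many products of an interval and an open set, on each of which one fixed derivative is bounded away from zero. Theorem \ref{thm:sublevel} now gives \eqref{eq:sublevel}.
\end{proof}

\section{Identification of weights}\label{sec:upper}

In this section we prove parts (i) and (iv) of Theorem \ref{thm:main}. The algorithms select weights from compact sets determined by the data. We always take the lexicographically smallest element, which is a Borel rule.

\subsection{Coarse identification}

Let $\partial_hg=(g(\cdot+h)-g)/h$ and $\Delta_vF=F(\cdot+v)-F$. With $h_j=\ip{w}{v_j}$ we have
\begin{equation}\label{eq:diff}
\Delta_{v_1}\cdots\Delta_{v_l}\bigl[g(\ip{w}{\cdot})\bigr]=h_1\cdots h_l\,(\partial_{h_1}\cdots\partial_{h_l}g)(\ip{w}{\cdot}),
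\end{equation}
and the left-hand side vanishes if some $h_j=0$. The next lemma takes the place of the conditioning assumptions in \cite{FVD}. Put $l_0=2m+\lceil s\rceil$.

\begin{lem}\label{lem:indep}
There are $c>0$ and $0<\tau\le1/(4l_0)$ with the following property. Let $f_{a,g}\in\F$, let each $\mathcal L_i$ be a product of at most $l_0$ operators $\partial_h$ with steps $0<|h|\le\tau$, and let $\gamma_i(x)=(\mathcal L_ig_i)(\ip{a_i}{x})$. Then
\[
\|\ip{z}{\gamma}\|_{L_2(B^d_{1/2})}\ge c|z|\qquad\text{for all }z\in\R^m .
\]
Consequently, for every equicontinuous family of such functions $\gamma$ there is one finite set $X_*\subset B_{1/2}^d$ such that all members of the family satisfy
\begin{equation}\label{eq:spanning}
\max_{x\in X_*}|\ip{z}{\gamma(x)}|\ge c|z|\qquad\text{for all }z\in\R^m.
\end{equation}
\end{lem}

\begin{proof}
Suppose not. Then there is a sequence of examples with $|z|=1$ in which the steps and the $L_2$-norms tend to zero. Along a subsequence, $a$ and $z$ converge, the $g_i$ converge uniformly, and the number $l_i$ of factors in $\mathcal L_i$ is constant. The limits satisfy $\sum_iz_ig_i^{(l_i)}(\ip{a_i}{\cdot})=0$ in the sense of distributions in the interior of $B_{1/2}^d$.

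Fix $i$ with $z_i\ne0$. For each $j\ne i$, differentiate in a direction orthogonal to $a_j$ but not to $a_i$. We obtain $g_i^{(l_i+m-1)}=0$ on $(-1/2,1/2)$, which contradicts \eqref{eq:class}. For \eqref{eq:spanning}, take a sufficiently fine net.
\end{proof}

\begin{lem}\label{lem:coarse}
If $f_{a,g},f_{b,\tilde g}\in\F$ agree on an $\eta$-net of $B_1^d$, then $\dist(a,b)\le C\eta$.
\end{lem}

\begin{proof}
The networks are uniformly Lipschitz, so their difference is bounded by $C\eta$. Fix $i$, and let $w$ run through the $2m-1$ vectors $a_j$, $j\ne i$, and $b_1,\dots,b_m$. Choose $v_w\perp w$ of length $\tau$ with $\ip{a_i}{v_w}=\tau\sin\angle(a_i,w)$. The operator $\prod_w\Delta_{v_w}$ annihilates every term of the difference except $g_i(\ip{a_i}{\cdot})$. By \eqref{eq:diff} and Lemma \ref{lem:indep},
\[
\prod_w\sin\angle(a_i,w)\le C\eta .
\]
The lines spanned by the weights of any tuple in $K$ are uniformly separated. So all factors are bounded below, except possibly one that belongs to some $b_j$. Hence $a_i$ lies within $C\eta$ of $\pm b_j$. For small $\eta$ the map $i\mapsto j$ is injective, and for the other $\eta$ the claim is trivial.
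\end{proof}

\subsection{Narrow networks in one round}

Let $Y\subset B_1^d$ be a fixed finite set on which interpolation by polynomials of degree at most $r$ is uniquely solvable. Let $\rho_0=c/2$, with $c$ from Lemma \ref{lem:generic}(i) for the set $K$.

\vskip.3cm\noindent
\fbox{\begin{minipage}{14.6cm}
\begin{algorithm}\label{alg:narrow}
\emph{The parameters are a finite set $X_*\subset B_{1/2}^d$ and a step $0<h\le\tau$.
\begin{itemize}
\item Sample $f$ on a fixed net, and use Lemma \ref{lem:coarse} to find $\hat a\in K$ with $\dist(\hat a,a)\le\rho_0$.
\item For $x\in X_*$, interpolate $y\mapsto h^{-r}f(x+hy)$ on $Y$. Let $Q_x$ be the homogeneous part of degree $r$ of the interpolant.
\item Among all $b\in K$ with $\dist(b,\hat a)\le\rho_0$, return one that minimizes $\max_{x\in X_*}\dist(Q_x,\A_r(b))$.
\end{itemize}}
\end{algorithm}
\end{minipage}}
\vskip.3cm

All sampling points are chosen in advance. When $r=s$, no single step $h$ is suitable for all profiles. We use instead that each profile is close to a polynomial of degree $r$ at most scales, a principle familiar from the square function estimates of Dorronsoro \cite{Do}.

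\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
Put $\gamma_i(x)=(\partial_h^rg_i)(\ip{a_i}{x})$ and
\[
E_x=Q_x-\frac1{r!}\sum_{i=1}^m\gamma_i(x)\ip{a_i}{\cdot}^r,\qquad \eta=\max_{x\in X_*}\|E_x\| .
\]

\emph{Step 1. If \eqref{eq:spanning} holds, the error is at most $C\eta$.}
The true weights are a competitor in the minimization, so the output $b$ satisfies $\dist(Q_x,\A_r(b))\le\eta$ on $X_*$. Take a form of unit norm orthogonal to $\A_r(b)$, and let $z_i$ be its inner product with $\ip{a_i}{\cdot}^r$. Then $|\ip{z}{\gamma(x)}|\le2\,r!\,\eta$ on $X_*$, and so $|z|\le C\eta$. This shows that $\dist(\ip{a_i}{\cdot}^r,\A_r(b))\le C\eta$ for all $i$. As $\dist(a,b)\le2\rho_0$, Lemma \ref{lem:generic}(i) applied to $b$ gives $\dist(a,b)\le C\eta$.

\emph{Step 2. The case $r<s$.}
The contribution of $g_i$ to $E_x$ is linear in $g_i$, and it vanishes if $g_i$ is a polynomial of degree at most $r$. Each coefficient of $E_x$ is therefore a sum of $m$ terms
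\begin{equation}\label{eq:stencil}
h^{-r}\int g_i(\ip{a_i}{x}+hv)\,d\mu(v).
\end{equation}
Here $\mu$ is a signed measure on $[-r,r]$ of total variation at most $C$. It is independent of $x$ and $h$, and it annihilates polynomials of degree at most $r$. Taylor's formula gives $\eta\le Ch^{s-r}$.

The functions $\partial_h^rg_i$ are averages of shifts of $g_i^{(r)}$, so they are equicontinuous uniformly in $h$. Thus one set $X_*$ satisfies \eqref{eq:spanning} for all $h$ and all networks in $\F$. Letting $h\to0$ proves the claim.

\emph{Step 3. The randomized case with $r=s$.}
Let $X_*$ consist of $M$ independent uniform points of $B_{1/2}^d$. Independently, let $\log(\tau/h)$ be uniform on $[0,T]$. The functions $\gamma_i$ are uniformly bounded. Given $h$, the matrix $M^{-1}\sum_{x\in X_*}\gamma(x)\gamma(x)^T$ has expectation $\succcurlyeq cI$ by Lemma \ref{lem:indep}, and its entries have variance at most $C/M$. For a large constant $M$, independent of $T$, \eqref{eq:spanning} therefore holds with probability at least $5/6$.

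Let $G$ be the product of $g_i$ with a fixed smooth cutoff that is supported in $(-1,1)$ and equals one on $[-3/4,3/4]$. Replacing $g_i$ by $G$ does not change \eqref{eq:stencil}, and $\|G^{(r)}\|_{L_2}\le C$. Since $|\hat\mu(\omega)|\le C\min(1,|\omega|^{r+1})$, Plancherel's theorem gives
\[
\int_0^\infty\!\!\int_\R\Bigl|h^{-r}\!\int G(u+hv)\,d\mu(v)\Bigr|^2du\,\frac{dh}h
=\frac1{2\pi}\int_\R|\omega^r\hat G(\omega)|^2\int_0^\infty\frac{|\hat\mu(h\omega)|^2}{|h\omega|^{2r}}\frac{dh}{h}\,d\omega\le C .
\]
The variable $\ip{a_i}{x}$ has a bounded density, so $\mathbb E\eta^2\le CM/T$. By Markov's inequality and Step 1, the error is at most $CT^{-1/2}$ with probability at least $2/3$. Now let $T\to\infty$.
\end{proof}

\subsection{Wide networks by adaptive refinement}

Here $m$ is arbitrary, and $Y$ is the set above for $r=\lceil s\rceil-1$. Given $\hat a\in K$, choose for each $i$ an orthogonal basis $v_i^1,\dots,v_i^{d-1}$ of $\hat a_i^\perp$ with
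\[
|v_i^l|=\tau,\qquad |\ip{\hat a_j}{v_i^l}|\ge c\quad\text{for all } j\ne i .
\]
A generic orthogonal basis makes these inner products non-zero, and compactness of $K$ gives a uniform $c$.

\vskip.3cm\noindent
\fbox{\begin{minipage}{14.6cm}
\begin{algorithm}\label{alg:wide}
\emph{The input is $\hat a\in K$ and $\rho>0$ with $\dist(\hat a,a)\le\rho$.
\begin{itemize}
\item Sample $f$ at the points $x+\sum_{i\in I}v_i^l+\rho y$, for all $x\in X_*$, $I\subset\{1,\dots,m\}$, $1\le l\le d-1$ and $y\in Y$.
\item Return the weights $b$ of a network in $\F$ that matches these samples and satisfies $\dist(b,\hat a)\le\rho$.
\end{itemize}}
\end{algorithm}
\end{minipage}}
\vskip.3cm

\begin{lem}\label{lem:refine}
There is a fixed finite set $X_*\subset B^d_{1/2}$ such that, for all $\rho\le c$, the output of Algorithm \ref{alg:wide} satisfies $\dist(a,b)\le C\rho^s$.
\end{lem}

\begin{proof}
Let $\tilde f$ be the network with weights $b$ found by the algorithm. Relabel so that $|a-\hat a|,|b-\hat a|\le\rho$. The Taylor polynomial of degree $r$ of $f-\tilde f$ at a vertex $x+\sum_{i\in I}v_i^l$ is $O(\rho^s)$ at the sampling points around that vertex. By the choice of $Y$, it follows that $|f-\tilde f|\le C\rho^s$ on the whole ball of radius $\rho$ about the vertex.

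Fix $l$, and let $w_i$ be the projection of $v_i^l$ onto $b_i^\perp$. Then $|w_i-v_i^l|\le\tau\rho\le\rho/m$, and $\Delta_{w_1}\cdots\Delta_{w_m}\tilde f=0$. By \eqref{eq:diff},
\[
|\ip{z}{\gamma(x)}|=|\Delta_{w_1}\cdots\Delta_{w_m}f(x)|\le C\rho^s\qquad\text{for }x\in X_*,
\]
where $z_i=\prod_j\ip{a_i}{w_j}$ and $\gamma$ is formed with $\mathcal L_i=\prod_j\partial_{\ip{a_i}{w_j}}$. If $\ip{a_i}{w_i}=0$, then $z_i=0$, and we use the step $\tau$ for this factor of $\mathcal L_i$.

For small $\rho$, all steps of $\mathcal L_i$ but one are bounded away from zero. The functions $\partial_hg_i$ are equicontinuous uniformly in $h$, because $s>1$. So all functions $\gamma$ that arise in this way form one equicontinuous family, and we take $X_*$ from Lemma \ref{lem:indep}. It follows that $|z|\le C\rho^s$, and hence $|\ip{a_i}{w_i}|\le C\rho^s$. As $l$ varies, the vectors $w_i/\tau$ form a nearly orthonormal basis of $b_i^\perp$. Since $|a_i-b_i|\le2\rho$, we conclude that $|a_i-b_i|\le C\rho^s$.
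\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(iv)]
In the first round, spend at most $n/2$ samples on a net. By Lemma \ref{lem:coarse}, this gives accuracy $\rho_1=Cn^{-1/d}$. In each further round run Algorithm \ref{alg:wide}, which uses a bounded number of samples and gives $\rho_{j+1}=C_0\rho_j^s$ with a constant $C_0\ge1$. If $n\ge Ck$, the budget suffices and
\[
\rho_k\le\bigl(C_0^{1/(s-1)}\rho_1\bigr)^{s^{k-1}}\le n^{-s^{k-1}/(2d)}.\qedhere
\]
\end{proof}

\section{Interpolation by ridge functions}\label{sec:interp}

From now on $m>m_r$. We fix an exponent $\sigma$ with $r<\sigma\le r+1$, an interior point $a^0$ of $K$, and a small $\delta\in(0,1]$. Let
\[
\Z=\{a\in\mathbb S:|a-a^0|\le\delta,\ \A_r(a)=\A_r(a^0)\}.
\]
For small $\delta$, this is a compact subset of $K$, and $g^0+\psi\in\mathcal G$ whenever $\|\psi\|_{(s)}\le2\delta$. We fix a curve $a(t)$ in $\Z$ as in Lemma \ref{lem:generic}(ii). A network with weights in $\Z$ depends only on the projection of $x$ onto $A=\linspan\{a_1^0,\dots,a_m^0\}$. We may therefore take all sampling points in $A$.

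For $l<r$, the space $\A_l(a)$ is spanned by derivatives of elements of $\A_r(a)$. Hence
\[
V=\A_0(a)\oplus\dots\oplus\A_r(a)
\]
is the same for all $a\in\Z$. It is invariant under translations and dilations, and it contains all Taylor polynomials of degree $r$ of networks with weights in $\Z$.

\subsection{Fields of Taylor polynomials}

Let $X\subset B_1^d$ contain the origin and have at most $N$ points, where $N\ge2$. A \emph{field} is a family $P=(P_x)_{x\in X}$ of polynomials on $\R^d$ of degree at most $r$. For a unit vector $w$, we call it a \emph{$w$-field} if each $P_x$ is a polynomial in $\ip{w}{\cdot}$. The Taylor polynomials of $\psi(\ip{w}{\cdot})$ at the points of $X$ form a $w$-field, which we denote by $J_w\psi$. Expanding at $x$ and using the integral form of the remainder, we find
\begin{multline}\label{eq:taylor}
(J_w\psi)_x-(J_w\psi)_y=\sum_{l=0}^r\frac{\ip{w}{\cdot-x}^l\ip{w}{x-y}^{r-l}}{l!}\\
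\times\int_{[0,1]}\Bigl[\psi^{(r)}\bigl(\ip{w}{y+u(x-y)}\bigr)-\psi^{(r)}\bigl(\ip{w}{y}\bigr)\Bigr]d\nu_l(u).
\end{multline}
Here $\nu_r$ is the unit mass at $1$, and $d\nu_l=(1-u)^{r-l-1}du/(r-l-1)!$ for $l<r$.

Fix a Euclidean minimal spanning tree of $X$, rooted at the origin. For $x\ne0$, let $x^-$ be the parent of $x$ and let $\ell_x=|x-x^-|$. The \emph{normalized increments} of a field are
\[
P^\sharp_0=P_0,\qquad P_x^\sharp(z)=\ell_x^{-\sigma}(P_x-P_{x^-})(x+\ell_xz),
\]
and we put $\|P\|_X=\max_{x\in X}\sup_{|z|\le1}|P^\sharp_x(z)|$. The map $P\mapsto P^\sharp$ is a linear bijection of the $V$-valued fields, and also of the $w$-fields. By \eqref{eq:taylor}, and by Taylor's formula for the smooth function $g^0(\ip{w}{\cdot})-g^0(\ip{w'}{\cdot})$,
\begin{equation}\label{eq:jets}
\|J_w\psi\|_X\le C\|\psi\|_{(\sigma)},\qquad \|J_wg^0-J_{w'}g^0\|_X\le C|w-w'| .
\end{equation}

\begin{lem}\label{lem:fields}
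\begin{enumerate}
\item[(i)] For every field $P$ and all $x,y\in X$, we have $|P_x-P_y|\le CN^{r+1}|x-y|^\sigma\|P\|_X$ on the segment $[x,y]$.
\item[(ii)] For $a\in\Z$, every $V$-valued field $P$ is a sum $\sum_iP^i$ of $a_i$-fields with $\|P^i\|_X\le C\|P\|_X$.
\item[(iii)] For every $w$-field $P$ and every unit vector $w'$, there is a $w'$-field $P'$ with $\|P'-P\|_X\le C|w-w'|\,\|P\|_X$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) By minimality, every edge on the tree path from $x$ to $y$ has length at most $|x-y|$. So every vertex of this path is within $N|x-y|$ of every point of $[x,y]$. Since the degree is at most $r$, an edge of length $\ell$ contributes at most
\[
C\ell^\sigma\bigl(N|x-y|/\ell\bigr)^r\|P\|_X\le CN^r|x-y|^\sigma\|P\|_X
\]
on this segment. There are fewer than $N$ edges.

(ii) The linear map $(p_1,\dots,p_m)\mapsto\sum_ip_i(\ip{a_i}{\cdot})$, on univariate polynomials of degree at most $r$, is onto $V$. It depends continuously on $a$ in the compact set $\Z$, so it has uniformly bounded right inverses. Apply one to each $P_x^\sharp$.

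(iii) Replace each normalized increment $p(\ip{w}{\cdot})$ by $p(\ip{w'}{\cdot})$.
\end{proof}

\subsection{From fields to profiles}

For $0<\theta\le1$, we say that $w$ \emph{$\theta$-separates} $X$ if
\[
|\ip{w}{x-y}|\ge\theta|x-y|\qquad\text{for all }x,y\in X,
\]
and that $a$ $\theta$-separates $X$ if every $a_i$ does. This condition allows arbitrarily close points. Two points are \emph{neighbors} for $w$ if they are consecutive when $X$ is ordered by $\ip{w}{\cdot}$.

The next lemma is a one-dimensional extension of Whitney type \cite{Wh}. Perturbations $\psi$ of profiles are defined on all of $\R$, and their H\"older norms are taken over $\R$. If $H:=\sigma-r<1$ and $\psi^{(r+1)}\in C_c^\infty(\R)$, we also use the norm
\[
\|\psi\|_*^2=\sum_{l=0}^r\psi^{(l)}(0)^2+\int_\R\bigl|\widehat{\psi^{(r+1)}}(\omega)\bigr|^2|\omega|^{2H-1}d\omega .
\]

\begin{lem}\label{lem:extend}
Let $w$ $\theta$-separate $X$. Let $P$ be a $w$-field with $|P_0|\le M$ on $B_1^d$ and $|P_x-P_y|\le M|x-y|^\sigma$ on $[x,y]$ for all neighbors $x,y$. Then $P=J_w\psi$ for a smooth function $\psi$ with $\|\psi\|_{(\sigma)}\le CN\theta^{-\sigma}M$. If $H<1$, the same bound holds for $\|\psi\|_*$.
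\end{lem}

\begin{proof}
Fix a smooth $\chi$ that equals $0$ on $(-\infty,1/3]$ and $1$ on $[2/3,\infty)$. Write $P_0=p_0(\ip{w}{\cdot})$. For each pair of neighbors $x,y$ with $|\ip{w}{y}|<|\ip{w}{x}|$, put
\[
\lambda_x=\ip{w}{x-y},\qquad p_x(u)=|\lambda_x|^{-\sigma}(P_x-P_y)(y+u(x-y)).
\]
Then $|p_x|\le\theta^{-\sigma}M$ on $[0,1]$. Summing over these pairs, define
\[
\psi(u)=p_0(u)+\sum|\lambda_x|^\sigma(p_x\chi)\Bigl(\frac{u-\ip{w}{y}}{\lambda_x}\Bigr).
\]
Near the projection of any point of $X$ the sum telescopes, so $J_w\psi=P$.

Each summand vanishes near $0$. By scaling, the $H$-H\"older seminorm of its $r$-th derivative equals that of $(p_x\chi)^{(r)}$. The latter function is bounded and Lipschitz with constant $C\theta^{-\sigma}M$, which bounds the seminorm. The integral in $\|\cdot\|_*^2$ is invariant under the same scaling, and $(p_x\chi)^{(r+1)}$ lies in a fixed finite-dimensional subspace of $C_c^\infty(\R)$. So each summand is at most $C\theta^{-\sigma}M$ in both norms. The triangle inequality completes the proof.
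\end{proof}

\section{Lower bounds}\label{sec:lower}

Empty rounds can be dropped, so we assume $k\le n$. In both proofs the output $\hat a$ is treated like one more round of queries. Choose unit vectors $v_l\in A$ with $v_l\perp\hat a_l$, which is possible because $\dim A\ge2$. Then
\begin{equation}\label{eq:output}
\dist(\hat a,a)\ge\min_{1\le l\le m}|\ip{a_1}{v_l}| .
\end{equation}

\subsection{Deterministic sampling}

Here $r=\lceil s\rceil-1$ and $\sigma=s$. The following proposition moves the weights without changing the data. The norms of the perturbations grow only by an additive term, which allows us to apply it once per round.

\begin{prop}\label{prop:move}
Let $a,b\in\Z$, let $a$ $\theta$-separate $X$, and let $|a-b|\le\rho\le\theta/2$. If $\|\psi_i\|_{(s)}\le1$ for all $i$, then there are $\tilde\psi_i$ such that $f_{b,g^0+\tilde\psi}=f_{a,g^0+\psi}$ on $X$ and
\[
\|\tilde\psi_i\|_{(s)}\le\|\psi_i\|_{(s)}+CN^{r+2}\theta^{-s}\rho .
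\]
\end{prop}

\begin{proof}
\emph{Step 1. Moving the Taylor polynomials.}
Let $W^i=J_{a_i}\psi_i$. By \eqref{eq:jets} and Lemma \ref{lem:fields}(iii), there are $b_i$-fields $\widetilde W^i$ with $\|\widetilde W^i-W^i\|_X\le C\rho$. The field
\[
P=\sum_{i=1}^m\bigl(J_{a_i}g^0-J_{b_i}g^0+W^i-\widetilde W^i\bigr)
\]
satisfies $\|P\|_X\le C\rho$. It takes values in $V$, because both $a$ and $b$ lie in $\Z$. Split it into $b_i$-fields $P^i$ by Lemma \ref{lem:fields}(ii), and put $U^i=\widetilde W^i+P^i$. Then
\begin{equation}\label{eq:U}
\sum_i(J_{b_i}g^0+U^i)=\sum_iJ_{a_i}(g^0+\psi_i),\qquad \|U^i-W^i\|_X\le C\rho .
\end{equation}
It remains to find $\tilde\psi_i$ of the required norm with $J_{b_i}\tilde\psi_i=U^i$.

\emph{Step 2. Moving the profiles.}
Fix $i$. For distinct $x,y\in X$, the ratio $\ip{b_i}{x-y}/\ip{a_i}{x-y}$ differs from $1$ by at most $\rho/\theta\le1/2$. So $a_i$ and $b_i$ order $X$ in the same way, and $b_i$ $(\theta/2)$-separates $X$.

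Let $\varphi:\R\to\R$ be the continuous function with $\varphi(\ip{b_i}{x})=\ip{a_i}{x}$ for $x\in X$ that is affine between consecutive nodes and has slope one outside them. It fixes $0$, and its Lipschitz constant is at most $1+2\rho/\theta$. Define $\bar\psi$ by
\[
\bar\psi^{(r)}=\psi_i^{(r)}\circ\varphi,\qquad \bar\psi^{(l)}(0)=\psi_i^{(l)}(0)\quad\text{for }l<r .
\]
Then $\|\bar\psi\|_{(s)}\le\|\psi_i\|_{(s)}+2\rho/\theta$. Put $\overline W=J_{b_i}\bar\psi$, and note that $|\overline W_0-W^i_0|\le C\rho$ on $B_1^d$.

Let $x,y$ be neighbors. Since $\varphi$ is affine between their projections, the integrals in \eqref{eq:taylor} are the same for $(\bar\psi,b_i)$ as for $(\psi_i,a_i)$. They are bounded by $|x-y|^{s-r}$. On $[x,y]$, the polynomial factors in front of them differ by at most $C\rho|x-y|^r$. Thus
\[
\bigl|(\overline W-W^i)_x-(\overline W-W^i)_y\bigr|\le C\rho|x-y|^s\qquad\text{on }[x,y].
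\]
By \eqref{eq:U} and Lemma \ref{lem:fields}(i), the $b_i$-field $U^i-\overline W$ therefore satisfies the hypotheses of Lemma \ref{lem:extend} with $M=CN^{r+1}\rho$. We let $\tilde\psi_i$ be the sum of $\bar\psi$ and the extension of this field.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii) for $e^{\rm det}$, and of (iii)]
We first record how well a given set of directions can be avoided. Let $a$ lie on the fixed curve, let $0<\rho\le1$, and let at most $mN^2$ unit vectors $v\in A$ be given. By \eqref{eq:sublevel} and a union bound, the curve contains a point $b$ with
\begin{equation}\label{eq:avoid}
|b-a|\le\rho,\qquad|\ip{b_i}{v}|\ge(c\rho/N^2)^q\quad\text{for all $i$ and all given $v$}.
\end{equation}
If $m\ge D_r$, then $\Z$ is a full neighborhood of $a^0$, and we do not use the curve. For $b_i$ uniform in the spherical cap of radius $\rho$ about $a_i$, we have $\mathbb P(|\ip{b_i}{v}|\le\theta)\le C\theta/\rho$. So in this case \eqref{eq:avoid} can be achieved with $q=1$.

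Fix an algorithm and put $N=n+1$. With sufficiently small constants $c$, define
\[
\theta_0=1,\qquad\rho_j=cN^{-r-3}\theta_j^s,\qquad\theta_{j+1}=(c\rho_j/N^2)^q .
\]
We construct networks $f_0,\dots,f_{k+1}$ with weights $a^{(j)}\in\Z$ and profiles $g^0+\psi_i^{(j)}$, where $\|\psi_i^{(j)}\|_{(s)}\le j\delta/N$. For $j\le k$, let $X_j$ consist of the origin and the points requested in the first $j$ rounds on input $f_j$. We will ensure that $a^{(j)}$ $\theta_j$-separates $X_j$.

Start with $\psi^{(0)}=0$ and $a^{(0)}=a(0)$, or with $a^{(0)}=a^0$ if $m\ge D_r$. Suppose that $f_j$ has been constructed and $j<k$. Its values on $X_j$ determine the next batch, and hence a set $X_{j+1}$. Choose $a^{(j+1)}$ by \eqref{eq:avoid}, with $a=a^{(j)}$, $\rho=\rho_j$ and the vectors $(x-y)/|x-y|$ for distinct $x,y\in X_{j+1}$. Since $\sum_j\rho_j\le\delta$, the weights stay in $\Z$ also when $m\ge D_r$. Proposition \ref{prop:move} provides a network $f_{j+1}$ with these weights that agrees with $f_j$ on $X_j$. The norms of the perturbations increase by at most $\delta/N$. On input $f_{j+1}$, the algorithm requests the same set $X_{j+1}$.

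For $j=k$ we do the same with the vectors $v_l$ of \eqref{eq:output}, formed from the output on $f_k$. The network $f_{k+1}$ belongs to $\F$ and produces the same output. The error on it is at least $\theta_{k+1}$. Finally, $\theta_{j+1}\ge N^{-C}\theta_j^{qs}$ and $qs>1$, so $\theta_{k+1}\ge n^{-C(qs)^k}$. This proves (ii), and with $q=1$ it proves (iii).
\end{proof}

\begin{rem}
The profiles of $f_{k+1}$ can be taken infinitely differentiable. Mollify the perturbations, and restore their values at the finitely many projected sampling points by Lagrange polynomials. The norms of these polynomials on $[-1,1]$ tend to zero with the mollification parameter. For $s=3$, the bound thus holds for $C^3$ profiles as in \cite{FVD}.
\end{rem}

\subsection{Randomized sampling}

Now $r=\lfloor s\rfloor$. The hard networks must be drawn from a distribution that is chosen before the queries are known. We use Gaussian profiles, as is common in average-case complexity \cite{TWW}. A $\log\log(1/\epsilon)$ law for zero finding under such a prior was proved by Novak, Ritter and Wo\'zniakowski \cite{NRW}.

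Fix $H\in(1/2,1)$ with $\sigma=r+H>s$. Let $\beta_1,\dots,\beta_m$ be fractional Brownian motions of index $H$ (Section \ref{sec:fbm}), and let $\zeta_{i,l}$ be standard normal variables, all independent. Define $\xi_i$ by
\[
\xi_i^{(l)}(0)=\zeta_{i,l}\quad\text{for }0\le l\le r,\qquad \xi_i^{(r)}=\zeta_{i,r}+\beta_i .
\]
On $[-1,1]$, the norms $\|\xi_i\|_{(s)}$ are almost surely finite. We fix $\kappa>0$ so small that, with probability at least $9/10$, all the networks
\[
f_t=f_{a(t),\,g^0+\kappa\xi},\qquad0\le t\le1,
\]
belong to $\F$.

For fixed $t$ and $X$, the Taylor polynomials of $f_t$ form a Gaussian $V$-valued field $P$. We fix a Euclidean norm on $V$, and we let $\mu_t$ and $\Sigma_t$ be the mean and covariance of $P^\sharp\in V^X$.

\begin{lem}\label{lem:cov}
If $a(t)$ $\theta$-separates $X$ and $|t-t'|\le c\theta$, then
\[
\Sigma_t\succcurlyeq cN^{-2r-4}\theta^{2\sigma}I,\qquad|\mu_t-\mu_{t'}|\le CN|t-t'|,\qquad\|\Sigma_t-\Sigma_{t'}\|\le CN\theta^{-1}|t-t'|^{1-H}.
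\]
\end{lem}

\begin{proof}
The estimate for the means follows from \eqref{eq:jets}.

\emph{Step 1. The smallest eigenvalue.}
Let $z\in V^X$ be a unit vector, and put $\Lambda_i\psi=\ip{z}{(J_{a_i(t)}\psi)^\sharp}$. Apply Lemma \ref{lem:fields}(ii), Lemma \ref{lem:fields}(i) and Lemma \ref{lem:extend} to the field whose normalized increments are $z$. This gives functions $\psi_i$ with
\[
\sum_i\Lambda_i\psi_i=1,\qquad\|\psi_i\|_*\le CN^{r+2}\theta^{-\sigma}.
\]
By \eqref{eq:taylor}, each $\Lambda_i$ has the form
\[
\Lambda_i\psi=\sum_{l=0}^rc_l\psi^{(l)}(0)+\int\bigl(\psi^{(r)}-\psi^{(r)}(0)\bigr)\,d\nu
\]
with a finite signed measure $\nu$ on $[-1,1]$. Hence $\Var\Lambda_i\xi_i=\sum_lc_l^2+\Var\int\beta_i\,d\nu$, and \eqref{eq:CM} gives $|\Lambda_i\psi_i|^2\le C\|\psi_i\|_*^2\Var\Lambda_i\xi_i$. Since $\ip{z}{\Sigma_tz}=\kappa^2\sum_i\Var\Lambda_i\xi_i$, the first estimate follows.

\emph{Step 2. Dependence on $t$.}
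The component $P_0^\sharp$ is independent of the others, and its covariance is Lipschitz in $t$. By \eqref{eq:taylor}, each remaining entry of $\Sigma_t$ is a sum of boundedly many terms. Each term is a uniformly bounded and Lipschitz function of $w=a_i(t)$, multiplied by an integral with respect to some $\nu_l\otimes\nu_{l'}$ of quantities
\[
\Gamma(w)=(\ell\ell')^{-H}\Cov\Bigl(\beta_i(\ip{w}{y+v})-\beta_i(\ip{w}{y}),\ \beta_i(\ip{w}{y'+v'})-\beta_i(\ip{w}{y'})\Bigr).
\]
Here $y,y'\in X$, the numbers $\ell\ge\ell'$ are edge lengths, $|v|\le\ell$ and $|v'|\le\ell'$. Clearly $|\Gamma|\le1$. Put $R=\max(\ell,|y-y'|)$, $Q=R^2/(\ell\ell')$ and $w'=a_i(t')$. We bound $\Gamma(w)-\Gamma(w')$ in two ways.

First, the covariance is half a signed sum of four terms $|\ip{w}{x}|^{2H}$ with $|x|\le3R$. As $2H>1$,
\begin{equation}\label{eq:G1}
|\Gamma(w)-\Gamma(w')|\le C|t-t'|\,Q^H .
\end{equation}
Second, up to sign the covariance equals $H(2H-1)\int_I\int_{I'}|u-u'|^{2H-2}du'du$. Here $I\ni\ip{w}{y}$ and $I'\ni\ip{w}{y'}$ are intervals of lengths at most $\ell$ and $\ell'$. If $\theta R\ge4\ell$, then $R=|y-y'|$, and the intervals are at distance at least $\theta R/2$. If $\theta R<4\ell$, we bound the double integral by $C\ell'\ell^{2H-1}$. In both cases it is at most $C\ell\ell'(\theta R)^{2H-2}$. The same argument applies to $w'$, which $(\theta/2)$-separates $X$. Thus
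\begin{equation}\label{eq:G2}
|\Gamma(w)-\Gamma(w')|\le C\theta^{-1}Q^{H-1}.
\end{equation}
Multiply \eqref{eq:G1} raised to the power $1-H$ by \eqref{eq:G2} raised to the power $H$. The ratio $Q$ cancels, and we obtain $|\Gamma(w)-\Gamma(w')|\le C\theta^{-1}|t-t'|^{1-H}$. This bounds every entry of $\Sigma_t-\Sigma_{t'}$, a matrix of size at most $N\dim V$.
\end{proof}

If $a(t)$ $\theta$-separates $X$ for some $\theta>0$, we simply say that it separates $X$. Then $P$ has a Lebesgue density $\Phi_{t,X}$ on $V^X$, and we put
\[
\mathcal E_{t,X}(P)=\bigl|\Sigma_t^{-1/2}(P^\sharp-\mu_t)\bigr|^2 .
\]
If $a(t)$ does not separate $X$, we set $\Phi_{t,X}=0$.

\begin{lem}\label{lem:lik}
There is a constant $C_1$ with the following property. If $a(t)$ $\theta$-separates $X$ and $\mathcal E_{t,X}(P)\le20N^2\dim V$, then
\[
\Phi_{t,X}(P)\le2(N/\theta)^{C_1}\int_0^1\Phi_{t',X}(P)\,dt' .
\]
\end{lem}

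\begin{proof}
Let $|t-t'|\le(\theta/N)^{C_1}$, and let $\eta$ be the larger of $\|\Sigma_t^{-1/2}\Sigma_{t'}\Sigma_t^{-1/2}-I\|$ and $|\Sigma_t^{-1/2}(\mu_{t'}-\mu_t)|$. By Lemma \ref{lem:cov}, a large $C_1$ makes $\eta$ smaller than any prescribed power of $1/N$. It also ensures that $a(t')$ separates $X$. The change of variables $P\mapsto P^\sharp$ does not depend on $t$, so the formula for Gaussian densities gives
\[
|\log\Phi_{t',X}(P)-\log\Phi_{t,X}(P)|\le C\eta\bigl(N+\mathcal E_{t,X}(P)\bigr)\le\log2 .
\]
Integrate over these $t'$, which fill a subset of $[0,1]$ of measure at least $(\theta/N)^{C_1}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii) for $e^{\rm ran}$]
Draw $t$ uniformly from $[0,1]$, independently of $\xi$, and run the algorithm on $f_t$. We condition on its seed. We also give it extra information: each query returns the whole Taylor polynomial of degree $r$, the origin is queried in a preliminary round $0$, and each later round is padded to contain exactly $n$ new points. Put $N=kn+1$. The transcript after round $j$ is a vector $P\in V^{jn+1}$. It determines the set $X_j=X_j(P)$ of points queried so far. It also determines $X_{j+1}$ if $j<k$, and the output if $j=k$.

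\emph{Step 1. The law of the transcript.}
The points of each round are functions of earlier answers. So, given $t$ and those answers, the next answers have the same Gaussian conditional law as if all these points had been fixed in advance, cf.\ \cite[Chapter 6]{TWW}. We multiply the conditional densities. Given $t$, the law of the transcript, restricted to the set where $a(t)$ separates $X_j$, then has density
\[
\Phi_t(P):=\Phi_{t,X_j(P)}(P).
\]
In particular $\int\Phi_t(P)\,dP\le1$.

On the same set, $\mathcal E_{t,X_j}(P)$ is the sum over the rounds of the squared norms of the conditionally standardized answers. Each of these is conditionally chi-square distributed, and there are at most $N\dim V$ degrees of freedom in total. By Markov's inequality,
\begin{equation}\label{eq:chi}
\mathbb P\bigl(a(t)\text{ separates }X_j\text{ and }\mathcal E_{t,X_j}(P)>20N^2\dim V\bigr)\le\frac1{20N}.
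\end{equation}

\emph{Step 2. One round.}
With a small constant $c$, define
\[
\theta_0=1,\qquad\rho_j=(\theta_j/N)^{C_1},\qquad\theta_{j+1}=(c\rho_j/N^3)^q .
\]
Let $G_j$ be the event that $a(t)$ $\theta_j$-separates $X_j$ and $\mathcal E_{t,X_j}(P)\le20N^2\dim V$.

The transcript after round $j$ determines at most $mN^2$ unit vectors $v\in A$. These are the normalized differences of $X_{j+1}$ if $j<k$, and the vectors in \eqref{eq:output} if $j=k$. Let $S_j(P)$ be the set of all $t'\in[0,1]$ with $|\ip{a_i(t')}{v}|<\theta_{j+1}$ for some $i$ and one of these $v$. By \eqref{eq:sublevel}, its measure is at most $CN^2\theta_{j+1}^{1/q}$. Lemma \ref{lem:lik} gives
\begin{equation}\label{eq:round}
\begin{aligned}
\mathbb P\bigl(G_j\text{ and }t\in S_j(P)\bigr)&=\int\!\!\int_{S_j(P)}\mathbf 1_{G_j}\Phi_t(P)\,dt\,dP\\
&\le\frac{CN^2\theta_{j+1}^{1/q}}{\rho_j}\int\!\!\int_0^1\Phi_{t'}(P)\,dt'\,dP\le\frac1{20N}.
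\end{aligned}
\end{equation}

\emph{Step 3. Conclusion.}
Since $k+1\le N$, with probability at least $9/10$ none of the events in \eqref{eq:chi} and \eqref{eq:round} occurs for any $j=0,\dots,k$. The set $X_0=\{0\}$ is $1$-separated. By induction, all the events $G_j$ then hold and $t\notin S_k(P)$. By \eqref{eq:output}, the error is at least $\theta_{k+1}$.

This holds for every seed. An algorithm with error $\epsilon<\theta_{k+1}$ on $\F$ would succeed on $f_t$ with probability at least $\frac23\cdot\frac9{10}>\frac1{10}$, a contradiction. Hence $e^{\rm ran}(n,k)\ge\theta_{k+1}$. Finally, $\theta_{j+1}\ge(\theta_j/N)^C$ and $N\le n^3$, so $\theta_{k+1}\ge n^{-C^k}$ with a larger $C$.
\end{proof}

\section{Appendix}

\subsection{Linear sections and sublevel sets}

The following form of Bertini's theorem is obtained by iterating \cite[Proposition 18.10]{Ha}.

\begin{thm}\label{thm:bertini}
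Let $\mathcal V$ be an irreducible complex projective variety that is not contained in a hyperplane, and let $0\le j<\dim\mathcal V$. For all linear subspaces $\Lambda$ of codimension $j$ in a non-empty Zariski open subset of the Grassmannian, $\mathcal V\cap\Lambda$ is irreducible and spans $\Lambda$.
\end{thm}

We also use the classical sublevel set estimate, see \cite[Section 2]{CCW}.

\begin{thm}\label{thm:sublevel}
Let $j\ge1$, and let $\phi$ be a smooth real function on an interval with $|\phi^{(j)}|\ge\lambda>0$. Then $\operatorname{meas}\{|\phi|\le\theta\}\le C_j(\theta/\lambda)^{1/j}$ for all $\theta>0$, where $C_j$ depends only on $j$.
\end{thm}

\subsection{Fractional Brownian motion}\label{sec:fbm}

Fractional Brownian motion of index $H\in(0,1)$ is the centered Gaussian process $\beta$ on $\R$ with $\beta(0)=0$ and $\mathbb E(\beta(u)-\beta(v))^2=|u-v|^{2H}$. Its paths are locally H\"older continuous of every order below $H$. By its harmonizable representation \cite[Section 7.2]{ST}, every compactly supported finite signed measure $\nu$ satisfies
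\[
\Var\int\beta\,d\nu=c_H\int_\R\Bigl|\int(e^{{\rm i}\omega u}-1)\,d\nu(u)\Bigr|^2|\omega|^{-2H-1}d\omega
\]
with a constant $c_H>0$. If $\phi(0)=0$ and $\phi'\in C_c^\infty(\R)$, then
\[
\phi(u)=\frac1{2\pi}\int_\R\widehat{\phi'}(\omega)\,\frac{e^{{\rm i}\omega u}-1}{{\rm i}\omega}\,d\omega,
\]
and the Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:CM}
\Bigl|\int\phi\,d\nu\Bigr|^2\le C\Bigl(\Var\int\beta\,d\nu\Bigr)\int_\R|\widehat{\phi'}(\omega)|^2|\omega|^{2H-1}d\omega .
\end{equation}

\begin{thebibliography}{99}
\bibitem{BrP} D. Braess and A. Pinkus, Interpolation by ridge functions, J. Approx. Theory 73 (1993).
\bibitem{BP} M. D. Buhmann and A. Pinkus, Identifying linear combinations of ridge functions, Adv. Appl. Math. 22 (1999).
\bibitem{CCW} A. Carbery, M. Christ and J. Wright, Multidimensional van der Corput and sublevel set estimates, J. Amer. Math. Soc. 12 (1999).
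\bibitem{DM} B. Doerr and S. Mayer, The recovery of ridge functions on the hypercube suffers from the curse of dimensionality, arXiv:1903.10223.
\bibitem{Do} J. R. Dorronsoro, A characterization of potential spaces, Proc. Amer. Math. Soc. 95 (1985).
\bibitem{FKMR} M. Fornasier, T. Klock, M. Mondelli and M. Rauchensteiner, Finite sample identification of wide shallow neural networks with biases, arXiv:2211.04589.
\bibitem{FSV} M. Fornasier, K. Schnass and J. Vyb\'\i ral, Learning functions of few arbitrary linear parameters in high dimensions, arXiv:1008.3043.
\bibitem{FVD} M. Fornasier, J. Vyb\'\i ral and I. Daubechies, Robust and resource efficient identification of shallow neural networks by fewest samples, arXiv:1804.01592.
\bibitem{GT} P. Grohs and M. Tr\"odler, Full rank and stable sampling of $\tanh$ networks, arXiv:2611.25867.
\bibitem{Ha} J. Harris, \emph{Algebraic Geometry: A First Course}, Springer, 1992.
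\bibitem{KP} J. Kileel and J. M. Pereira, Subspace power method for symmetric tensor decomposition and generalized PCA, arXiv:1912.04007.
\bibitem{KB} J. M. Klusowski and A. R. Barron, Minimax lower bounds for ridge combinations including neural nets, arXiv:1702.02828.
\bibitem{Liu} A. Liu, Provably extracting the features from a general superposition, arXiv:2512.15987.
\bibitem{MUV} S. Mayer, T. Ullrich and J. Vyb\'\i ral, Entropy and sampling numbers of classes of ridge functions, arXiv:1311.2005.
\bibitem{NRW} E. Novak, K. Ritter and H. Wo\'zniakowski, Average-case optimality of a hybrid secant-bisection method, Math. Comp. 64 (1995).
\bibitem{ST} G. Samorodnitsky and M. S. Taqqu, \emph{Stable Non-Gaussian Random Processes}, Chapman \& Hall, 1994.
\bibitem{So} E. D. Sontag, For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification, J. Nonlinear Sci. 12 (2002).
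\bibitem{TWW} J. F. Traub, G. W. Wasilkowski and H. Wo\'zniakowski, \emph{Information-Based Complexity}, Academic Press, 1988.
\bibitem{Wh} H. Whitney, Analytic extensions of differentiable functions defined in closed sets, Trans. Amer. Math. Soc. 36 (1934).
\end{thebibliography}

\end{document}
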